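# Instance optimal goal-oriented adaptivity for Dirichlet boundary control problems, uniformly in the control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider box-constrained $L^2$ Dirichlet boundary control of a convection diffusion equation on a convex polygon. The velocity is piecewise polynomial and the desired state has some positive Sobolev smoothness. We discretize the dual problem by stabilized $C^1$ finite elements with a monotone boundary quadrature, so that the discrete optimal values increase to the exact one. Up to data oscillation, a computable estimator bounds the error in the objective functional from above and from below. With exact solves and a fixed, sufficiently large refinement depth, maximum marking is instance optimal: every bisection mesh that attains the same goal error plus oscillation needs at least a fixed fraction of the refinements made by the algorithm. All constants are independent of the bounds and of the convex control cost, which may vanish. They do depend on the diffusion coefficient.

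*Keywords:* Dirichlet boundary optimal control; goal-oriented adaptivity; instance optimality; variational inequality; convection diffusion equation

## 1. Introduction

In optimization with partial differential equations, the quantity of interest is often the optimal value itself. Goal-oriented finite element methods try to compute it on a small mesh by iterating

$$\textbf{SOLVE}\to\textbf{ESTIMATE}\to\textbf{MARK}\to\textbf{REFINE}.\tag{1}$$

Two questions arise. Does the estimator have the size of the true error in the goal? Could a much smaller mesh have given the same accuracy?

We study these questions for the problem

$$\underset{u\in U^{ad}}{\text{minimize}}\quad J(y,u)=\frac12\|y-y^d\|_{0,\Omega}^2+\int_\Gamma g(u)\,ds\tag{2}$$

subject to

$$\nabla\cdot(-\epsilon\nabla y+\beta y)+\alpha y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma=\partial\Omega,\tag{3}$$

where $\Omega\subset\mathbb R^2$ is a convex polygon and

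$$U^{ad}=\{u\in L^2(\Gamma):u^a\le u\le u^b\}.\tag{4}$$

The control cost $g$ is convex. The usual choice is $g(u)=\omega u^2/2$. We also allow $\omega=0$ and nonsmooth terms such as $|u|$.

The dual-weighted residual method was developed for optimal control in [1] and for control constraints in [2,3]. Yücel [4] applied it to a local discontinuous Galerkin (LDG) discretization of (2)–(4) with $\omega>0$. His error representation consists of weighted residuals, a mismatch in complementarity, and data oscillation. It involves the exact solution and the exact active sets, which have to be approximated. In his adaptive tests the effectivity indices, computed from reference solutions, grow from about $0.6$ to more than $7$. Lower bounds and convergence of the loop are not addressed there.

A priori estimates for $L^2$ Dirichlet control are given in [5,6,7], and a posteriori estimates in norms in [8]. For controls in the energy space, see [9,10]. The dependence of a posteriori bounds on the control cost is studied in [11].

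The optimality theory of goal-oriented adaptivity [12,13,14] concerns an upper bound for the goal error, namely a product of primal and dual errors. Instance optimality goes back to Diening, Kreuzer and Stevenson [15], who treat the quadratic energy of the Poisson problem. For the obstacle problem, optimal rates are proved in [16]. We know of no published instance optimality result for a control problem or a variational inequality.

We construct discrete values $J_{\mathcal T}$ below the optimal value $J^*$ and prove two results for the total goal error

$$\mathcal G(\mathcal T)=J^*-J_{\mathcal T}+\operatorname{osc}(\mathcal T)^2,$$

where $\operatorname{osc}$ depends only on the data and the mesh. Both hold under Assumption (A) of Section 2.

- $\mathcal G(\mathcal T)$ is equivalent to the square of a computable estimator (Theorem 3.2).
- The meshes $\mathcal T_\ell$ produced by maximum marking, with a fixed sufficient refinement depth, satisfy
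$$\mathcal G(\mathcal S)\le\mathcal G(\mathcal T_\ell)\quad\Longrightarrow\quad\#\mathcal T_\ell-\#\mathcal T_0\le C\,(\#\mathcal S-\#\mathcal T_0)$$
for every bisection mesh $\mathcal S$ (Theorem 4.1).

The constants do not depend on $g,u^a,u^b,f$ or $y^d$. We need no assumption on the active sets and no fine initial mesh. The results concern a new discretization, not the LDG scheme of [4].

It is known that eliminating state and control gives a fourth-order problem for the adjoint (see the discussion in [7]), and that duality gives lower bounds for the cost [17]. In this formulation the goal error is an energy error. The difficulty is that the energy is not uniformly comparable to a quadratic one. For $\omega=0$ it describes a variational inequality of friction type. The main step is therefore Lemma 3.6, which controls the mismatch in complementarity for every convex $g$.

Section 2 presents the discretization, Section 3 the error estimator, and Section 4 the adaptive loop. Section 5 contains conclusions.

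## 2. Model problem

We write $\|\cdot\|_{m,D}$ and $|\cdot|_{m,D}$ for the norm and seminorm of $H^m(D)$, and omit $D=\Omega$. Fractional orders refer to Slobodeckij seminorms. The $L^2$ products on $\Omega$ and $\Gamma$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. We fix a conforming triangulation $\mathcal T_0$ with a compatible labeling for newest vertex bisection [18,19].

**Assumption (A).** The numbers $\epsilon>0$, $\alpha\ge0$ and $u^a<u^b$ are real constants. The function $g$ is convex and continuous on $[u^a,u^b]$. The field $\beta\in W^{1,\infty}(\Omega)^2$ is divergence free and polynomial on each $K\in\mathcal T_0$. Finally, $f\in L^2(\Omega)$, and $y^d\in H^\tau(K)$ for all $K\in\mathcal T_0$ and some $\tau\in(0,1]$.

Both examples in [4] satisfy (A). Unless stated otherwise, constants, including those hidden in $\lesssim$ and $\simeq$, depend only on $\Omega,\mathcal T_0,\epsilon,\alpha,\beta,\tau$.

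### 2.1. The dual problem

Let $L$ be the operator in (3), and put

$$L^*v=-\epsilon\Delta v-\beta\cdot\nabla v+\alpha v,\qquad Z=H^2(\Omega)\cap H_0^1(\Omega),\qquad\gamma v=\epsilon\,\partial_nv .$$

Since $\Omega$ is convex, $L^*:Z\to L^2(\Omega)$ is an isomorphism [20]. The state is defined by

$$(y,L^*v)=(f,v)-\langle u,\gamma v\rangle\qquad\forall v\in Z.\tag{5}$$

An optimal pair $(y,u)$ exists by convexity and weak compactness of $U^{ad}$. Define

$$\Psi(t)=\max_{u^a\le p\le u^b}\big(pt-g(p)\big),\qquad Q(v)=\tfrac12\|L^*v\|_0^2+(y^d,L^*v)-(f,v),$$

and $F(v)=Q(v)+\int_\Gamma\Psi(\gamma v)$. The function $\Psi$ is convex, with slopes in $[u^a,u^b]$. By (5),

$$J^*+F(v)=\tfrac12\|y-y^d-L^*v\|_0^2+\int_\Gamma\big(g(u)+\Psi(\gamma v)-u\,\gamma v\big)\qquad\forall v\in Z.\tag{6}$$

Both terms are nonnegative. Let $z\in Z$ be the adjoint state, given by $L^*z=y-y^d$. The optimality condition says that $u(x)$ minimizes $p\mapsto g(p)-p\,\gamma z(x)$ almost everywhere. Hence both terms vanish at $v=z$, and $J^*=-\min_ZF$.

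### 2.2. Meshes and spaces

A *mesh* is a conforming refinement of $\mathcal T_0$ by newest vertex bisection. We write $\mathcal T\le\mathcal T'$ if $\mathcal T'$ refines $\mathcal T$, and $h_K$, $h_E$ for diameters. We use the following facts [15,18,19].

- The triangles belong to finitely many similarity classes.
- Two meshes have a coarsest common refinement $\mathcal T\vee\mathcal S$ and a finest common coarsening $\mathcal T\wedge\mathcal S$. Every element of the latter belongs to $\mathcal T$ or $\mathcal S$.
- If $\mathcal T$ is obtained from $\mathcal T_0$ by successively bisecting sets $\mathcal M_j$ and restoring conformity, then
$$\#\mathcal T-\#\mathcal T_0\lesssim\sum_j\#\mathcal M_j.\tag{7}$$

For $\mathcal R\subset\mathcal T$, let $N^1(\mathcal R)$ be the set of elements that touch an element of $\mathcal R$, and let $N^{m+1}=N^1\circ N^m$. For a boundary edge $E$, let $E^m$ be the union of $E$ and up to $m$ neighboring edges in each direction on the same side of $\Omega$. *Corners* are the vertices of $\Omega$. We put

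$$|||v|||_K^2=\sum_{l=0}^2h_K^{2l-4}|v|_{l,K}^2,\qquad|||v|||_{\mathcal R}^2=\sum_{K\in\mathcal R}|||v|||_K^2.$$

We use the hierarchical Argyris space of Carstensen and Hu [21]. It consists of the piecewise quintic $C^1$ functions whose Hessians are continuous at the vertices, with one exception. At an interior vertex created by bisecting an edge, the second derivative normal to that edge may take one value on each side of it. The degrees of freedom are the derivatives of order at most two at the vertices and the normal derivatives at the edge midpoints. These spaces are nested.

Let $Z_{\mathcal T}\subset Z$ be the subspace of functions that vanish on $\Gamma$ and whose Hessian vanishes at the corners. On each side of $\Omega$, the trace $\gamma v$ of $v\in Z_{\mathcal T}$ is a $C^1$ piecewise quartic function. It vanishes with its derivative at both ends.

The next lemma is a $C^1$ version of an interpolation argument in [15].

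**Lemma 2.1.** *Let $\mathcal C=\mathcal T\wedge\mathcal S$, $w_1\in Z_{\mathcal T}$ and $w_2\in Z_{\mathcal S}$. There is $v\in Z_{\mathcal C}$ with $v=w_2$ on the elements of $\mathcal C\cap\mathcal S$ and*
$$|||w_2-v|||_{\mathcal C}\lesssim|w_2-w_1|_2 .$$

*Proof.* Put $e=w_2-w_1$, and let $\nu$ be a vertex or an edge midpoint of $\mathcal C$.

If $\nu$ belongs to an element of $\mathcal C\cap\mathcal S$, give $v$ the degrees of freedom of $w_2$ at $\nu$. Otherwise, give it those of $w_1+a_\nu$. Here $a_\nu$ is affine, vanishes on the boundary edges through $\nu$, and satisfies $|||e-a_\nu|||\lesssim|e|_2$ on the patch of elements containing $\nu$. It exists by Poincaré's inequality, since $e=0$ on $\Gamma$. Then $v\in Z_{\mathcal C}$ and $v=w_2$ on $\mathcal C\cap\mathcal S$.

Let $K\in\mathcal C\setminus\mathcal S$, so that $K\in\mathcal T$. Choose an affine $a_K$ with $|||e-a_K|||_K\lesssim|e|_{2,K}$, and consider the degrees of freedom of the polynomial $v-w_1-a_K$ on $K$.

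At a point $\nu$ of the first kind they are those of $e-a_K$. There, $K$ contains an element of $\mathcal S$ of diameter $\simeq h_K$ that contains $\nu$, and an inverse estimate applies on this element. At a point of the second kind they are those of $a_\nu-a_K$. By scaling, $|||v-w_1-a_K|||_K\lesssim|e|_{2,N^1(K)}$. The triangle inequality and summation finish the proof. ∎

### 2.3. The boundary quadrature

Let $Y$ be a partition of the sides of $\Omega$ into edges. A *spline* on $Y$ is a piecewise quartic function that is $C^1$ on each side. We treat the sides separately.

The *nodes* $\xi_i$ of a side are its two ends and the three interior quarter points of each edge. Given values $c_i$, form their piecewise linear interpolant. Its values at the five quarter points of each edge are the Bernstein coefficients of a spline, and every spline $\varphi$ arises in this way. Thus

$$\varphi=\sum_ic_i(\varphi)B_i,\qquad m_i:=\int_\Gamma B_i,$$

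where the $B_i$ are the quartic B-splines with triple interior knots [22].

The $B_i$ are nonnegative, sum to one, and are supported on at most two edges. Five of them are nonzero on an edge $E$; we call their index set $\mathcal I(E)$. For affine $\ell$ we have $c_i(\ell)=\ell(\xi_i)$. The Lipschitz constant of a spline is at most that of the piecewise linear interpolant of its coefficients. Moreover,

$$m_i|c_i(\varphi)|\lesssim\|\varphi\|_{L^1(\operatorname{supp}B_i)},\qquad|c_i(\varphi)-\varphi(\xi_i)|\lesssim h_E\|\varphi'\|_{L^\infty(E)}\quad(\xi_i\in E).\tag{8}$$

The constants are absolute. Indeed, if $B_i$ is supported on two edges meeting at $\nu$, then $c_i=\varphi(\nu)\pm h_E\varphi'(\nu)/4$, and one applies an inverse estimate on the longer edge. The other cases follow by scaling.

Let $X$ refine $Y$. We use the index $j$ for $X$ and put $p_{ji}=c_j(B_i)$. Subdivision of Bernstein polynomials gives

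$$p_{ji}\ge0,\qquad\sum_ip_{ji}=1,\qquad c_j(\varphi)=\sum_ip_{ji}c_i(\varphi),\qquad m_i=\sum_jm_jp_{ji}.\tag{9}$$

If $\xi_j\in E\in Y$, then $p_{ji}=0$ for $i\notin\mathcal I(E)$. If in addition $E\in X$, then $p_{ji}=1$ for the index with $\xi_i=\xi_j$.

Let $\partial\mathcal T$ be the set of boundary edges of $\mathcal T$, and let $\partial_t$ be the tangential derivative. For $v\in Z_{\mathcal T}$ and $Y$ refining $\partial\mathcal T$, define

$$s_E(v)=h_E^3\big(\|\partial_tL^*v\|_{0,E}^2+\|\partial_t^2\gamma v\|_{0,E}^2\big),\qquad s_Y(v)=\sum_{E\in Y}s_E(v),$$

$$F_Y(v)=Q(v)+\sum_im_i\Psi(c_i(\gamma v))+\tfrac12s_Y(v).$$

Jensen's inequality and (9) show that

$$F(v)\le F_X(v)\le F_Y(v)\qquad\text{if }X\text{ refines }Y.\tag{10}$$

We abbreviate $F_{\mathcal T}=F_{\partial\mathcal T}$ and $s_{\mathcal T}=s_{\partial\mathcal T}$, and use two arguments for the associated bilinear forms. For $\mathcal R\subset\mathcal T$, let $\partial\mathcal R$ be the set of edges of its elements that lie on $\Gamma$, and put $s(v;\mathcal R)=\sum_{E\in\partial\mathcal R}s_E(v)$. Inverse estimates give

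$$s(v;K)\lesssim\|v\|_{2,K}^2\qquad(v\in Z_{\mathcal T},\ K\in\mathcal T).\tag{11}$$

### 2.4. The discrete problem

Let $z_{\mathcal T}$ be the unique minimizer of $F_{\mathcal T}$ on $Z_{\mathcal T}$, and set

$$J_{\mathcal T}=-F_{\mathcal T}(z_{\mathcal T}),\qquad y_{\mathcal T}=y^d+L^*z_{\mathcal T}.$$

There are discrete controls $u_i\in\partial\Psi(c_i(\gamma z_{\mathcal T}))\subset[u^a,u^b]$ such that

$$Q'(z_{\mathcal T})v+s_{\mathcal T}(z_{\mathcal T},v)+\sum_im_iu_i\,c_i(\gamma v)=0\qquad\forall v\in Z_{\mathcal T}.\tag{12}$$

This is a discrete form of (5). The two coefficients at each end of a side vanish on $Z_{\mathcal T}$. For these *fixed* indices, $u_i$ is any element of $\partial\Psi(0)$. The other indices are *free*. For $g(u)=\omega u^2/2$, eliminating $z_{\mathcal T}$ gives a box-constrained quadratic program for $(u_i)$.

## 3. Goal-oriented error control

We begin with a representation of the goal error in which no cancellation occurs.

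**Theorem 3.1.** *With $\varphi=\gamma z_{\mathcal T}$,*

$$\begin{aligned}J^*-J_{\mathcal T}={}&\tfrac12\|y-y_{\mathcal T}\|_0^2+\int_\Gamma\big(g(u)+\Psi(\varphi)-u\varphi\big)\\&+\Big[\sum_im_i\Psi(c_i(\varphi))-\int_\Gamma\Psi(\varphi)\Big]+\tfrac12s_{\mathcal T}(z_{\mathcal T}),\end{aligned}$$

*and all four terms are nonnegative. The values $J_{\mathcal T}$ are nondecreasing under refinement and tend to $J^*$ under uniform refinement.*

*Proof.* The identity is (6). The signs and the monotonicity follow from (10) and the nestedness of the spaces.

Smooth functions in $Z$ that vanish near the corners are dense in $Z$. Indeed, no nonzero affine function vanishes on both sides at a corner. Poincaré's inequality on dyadic annuli therefore gives $r^{-2}v,\ r^{-1}\nabla v\in L^2$ for $v\in Z$, where $r$ is the distance to the corner. One can thus cut off near the corners, and then localize, reflect oddly and mollify.

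For such a smooth $v$, the nodal Argyris interpolant $\Pi_{\mathcal T}v$ lies in $Z_{\mathcal T}$. Under uniform refinement it converges in $W^{2,\infty}$, with bounded piecewise third derivatives. By (8), $F_{\mathcal T}(\Pi_{\mathcal T}v)\to F(v)$. Since $F$ is continuous on $Z$, we get $J_{\mathcal T}\to J^*$. ∎

If $g(u)=\omega u^2/2$ with $\omega>0$, let $u_{\mathcal T}$ be the pointwise projection of $\varphi/\omega$ onto $[u^a,u^b]$. Strong convexity of $g$ then gives

$$\|y-y_{\mathcal T}\|_0^2+\omega\|u-u_{\mathcal T}\|_{0,\Gamma}^2\le2(J^*-J_{\mathcal T}).$$

Like that of [4], our estimator has three parts.

*Data oscillation.* Let $\mathbb P(K)$ be the constants if $K$ has an edge on $\Gamma$, and the quintic polynomials otherwise. Let $f_K$ and $y^d_K$ be the $L^2$ projections onto $\mathbb P(K)$. Let $\vartheta_K$ be the sum of the angles of $K$ at corners of $\Omega$, which is zero for all but boundedly many elements. Define

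$$\operatorname{osc}_K^2=|K|^2\|f-f_K\|_{0,K}^2+|K|^\tau\min_{P\in\mathbb P(K)}|y^d-P|_{\tau,K}^2+(u^b-u^a)^2\vartheta_K|K|.$$

*Residuals.* With $\hat y|_K=y_K^d+L^*z_{\mathcal T}$ and $[\![\cdot]\!]$ denoting jumps, put

$$\rho_K^2=h_K^4\|f_K-L\hat y\|_{0,K}^2+h_K\|[\![\hat y]\!]\|_{0,\partial K\setminus\Gamma}^2+h_K^3\|[\![\partial_n\hat y]\!]\|_{0,\partial K\setminus\Gamma}^2.$$

*Mismatch in complementarity.* For $E\in\partial\mathcal T$, let $u_E^-$ and $u_E^+$ be the smallest and largest $u_i$ with $i\in\mathcal I(E)$. For $v\in Z_{\mathcal T}$, let $I_E(v)$ be the smallest closed interval containing the $c_i(\gamma v)$ with $i\in\mathcal I(E)$. Put

$$d_E=u_E^+-u_E^-,\qquad M_E=h_E\,d_E\,|I_E(z_{\mathcal T})|.$$

The indicators are

$$\mu_K^2=\rho_K^2+s(z_{\mathcal T};K)+\operatorname{osc}_K^2,\qquad\eta_K^2=\mu_K^2+\sum_{E\subset\partial K\cap\Gamma}M_E.$$

We write $\eta(\mathcal R)^2=\sum_{K\in\mathcal R}\eta_K^2$, and likewise for $\mu$ and $\operatorname{osc}$.

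Bisecting an element reduces its squared oscillation at least by the factor $2^{-\tau}$. Hence, for $\mathcal T\le\mathcal T'$,

$$\operatorname{osc}(\mathcal T)^2-\operatorname{osc}(\mathcal T')^2\simeq\operatorname{osc}(\mathcal T\setminus\mathcal T')^2.\tag{13}$$

In particular, $\mathcal G(\mathcal T)=J^*-J_{\mathcal T}+\operatorname{osc}(\mathcal T)^2$ does not increase under refinement.

**Theorem 3.2.** *Under Assumption (A), every mesh satisfies*

$$c\,\eta(\mathcal T)^2\le J^*-J_{\mathcal T}+\operatorname{osc}(\mathcal T)^2\le C\,\eta(\mathcal T)^2,$$

*with $c,C>0$ independent of $g,u^a,u^b,f,y^d$.*

The proof occupies the rest of this section.

### 3.1. Residuals

Elementwise integration by parts and trace inequalities give

$$\big|Q'(z_{\mathcal T})r+\langle\hat y,\gamma r\rangle\big|\lesssim\sum_{K\in\mathcal T}(\rho_K+\operatorname{osc}_K)\,|||r|||_K\qquad\forall r\in Z.\tag{14}$$

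The first consequence is that the boundary condition needs no indicator of its own.

**Lemma 3.3.** *If $E$ is a boundary edge of $K$ and $i\in\mathcal I(E)$, then*

$$h_E\|\hat y-u_i\|_{L^\infty(E^1)}+h_Ed_E\lesssim\mu(N^1(K)).$$

*Proof.* The projected desired state is constant on each boundary edge. The variation of $\hat y$ along such an edge is therefore controlled by $s$. The jump of $\hat y|_\Gamma$ at an endpoint of $E$ is a sum of jumps across the interior edges at that point. Thus $h_E$ times the variation of $\hat y$ on $E^1$ is $\lesssim\mu(N^1(K))$.

For a free index $i$, prescribing degrees of freedom gives $\zeta_i\in Z_{\mathcal T}$ supported in $N^1(K)$, with $\gamma\zeta_i=B_i$ and $|||\zeta_i|||_{\mathcal T}\lesssim1$. By (11), (12) and (14),

$$|m_iu_i-\langle\hat y,B_i\rangle|\lesssim\mu(N^1(K)).$$

Since $m_i\simeq h_E$, this bounds $\hat y-u_i$ as claimed.

For a fixed index, $E$ ends at a corner, so $h_E(u^b-u^a)\lesssim\operatorname{osc}_K$. We compare $u_i$ with the control at the midpoint of $E$, whose index is free. The bound for $d_E$ follows by the triangle inequality. ∎

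The lower bounds use test functions with local support, as in [23]. Let $D_K$ be the interior of the union of $K$ and its edge neighbors. We say that $K$ is *refined to depth $k$* in $\mathcal U$ if all elements of $\mathcal U$ in $K$ have area at most $2^{-k}|K|$.

**Lemma 3.4.** *Let $\mathcal T\le\mathcal U$, $K\in\mathcal T$ and $e=z_{\mathcal U}-z_{\mathcal T}$. Let $\eta_{\max}(\mathcal U)$ be the largest indicator on $\mathcal U$. Then*

$$\rho_K\lesssim\|e\|_{2,D_K}+\operatorname{osc}(D_K)+\eta_{\max}(\mathcal U).\tag{15}$$

*There is also a constant $k_1$ such that, if the elements in $D_K$ are refined to depth $k_1$ in $\mathcal U$, then*

$$\rho_K\lesssim\|e\|_{2,D_K}+\operatorname{osc}(D_K)+s(z_{\mathcal T};D_K)^{1/2}.\tag{16}$$

*Here $\rho$, $\operatorname{osc}$ and $s$ refer to $\mathcal T$.*

*Proof.* Let $\mathcal B$ be the set of $b\in C_0^\infty(D_K)$ with $\|D^lb\|_{L^\infty}\le h_K^{1-l}$ for $0\le l\le3$. Put

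$$R(b)=(\hat y,L^*b)-\sum_{K'\in\mathcal T}(f_{K'},b)_{K'}.$$

Let $\bar\rho^2$ be the sum of the element and jump residuals inside $D_K$, so that $\rho_K\lesssim\bar\rho$. The distribution $R$ consists of polynomial densities on triangles and of polynomial single and double layers on edges. It vanishes on $D_K$ only if all of these vanish. There are finitely many patch shapes, so equivalence of norms gives

$$\bar\rho\lesssim\sup_{b\in\mathcal B}|R(b)|.$$

Replacing $R$ by $Q'(z_{\mathcal T})$ costs at most $C\operatorname{osc}(D_K)$.

For $b\in\mathcal B$, the interpolant $b_{\mathcal U}=\Pi_{\mathcal U}b$ lies in $Z_{\mathcal U}$ and vanishes with its gradient outside $D_K$. In particular $\gamma b_{\mathcal U}=0$. For $K'\in\mathcal U$ in $D_K$,

$$|||b-b_{\mathcal U}|||_{K'}+s(b_{\mathcal U};K')^{1/2}\lesssim(h_{K'}/h_K)^2.\tag{17}$$

For the second term we used (11), Taylor's formula, and the vanishing of $b$ near $\Gamma$. The right-hand sides of (17) have a bounded sum over $K'$.

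By (12) on $\mathcal U$,

$$Q'(z_{\mathcal U})b=Q'(z_{\mathcal U})(b-b_{\mathcal U})-s_{\mathcal U}(z_{\mathcal U},b_{\mathcal U}).$$

So (14) and (17) give $|Q'(z_{\mathcal U})b|\lesssim\eta_{\max}(\mathcal U)$. Since $Q'(z_{\mathcal T})b=Q'(z_{\mathcal U})b-(L^*e,L^*b)$, we obtain (15).

If the depth is $k_1$, then (17) gives $|R(b-b_{\mathcal U})|\lesssim2^{-k_1/2}\bar\rho$, which is absorbed for large $k_1$. Furthermore,

$$Q'(z_{\mathcal T})b_{\mathcal U}=-(L^*e,L^*b_{\mathcal U})-s_{\mathcal U}(z_{\mathcal T}+e,b_{\mathcal U}).$$

Now (11), (17) and the edgewise inequality $s_{\mathcal U}(z_{\mathcal T})\le s_{\mathcal T}(z_{\mathcal T})$ yield (16). ∎

### 3.2. Mismatch in complementarity

On each $E\in\partial\mathcal T$ we keep only the part of $\Psi$ that the discrete controls see:

$$\Psi_E(t)=\max_{u_E^-\le p\le u_E^+}\big(pt-g(p)\big).$$

Clearly $\Psi_E\le\Psi$. Almost everywhere, $\Psi_E'$ is the projection of $\Psi'$ onto $[u_E^-,u_E^+]$. Hence $\Psi-\Psi_E$ is convex, and $\Psi_E''$ is a nonnegative measure of mass $d_E$ supported in $I_E(z_{\mathcal T})$. For $v\in Z_{\mathcal T}$ define

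$$M_E(v)=h_E\,|I_E(v)|\;\Psi_E''\big(I_E(v)\big).$$

Then $M_E(z_{\mathcal T})=M_E$.

**Lemma 3.5.** *Let $\mathcal T\le\mathcal T'$, let $X$ refine $\partial\mathcal T'$, and let $w\in Z_{\mathcal T'}$, $v\in Z_{\mathcal T}$ and $\mathcal R\subset\mathcal T$. Suppose that $w=v$ on every element of $\mathcal T\setminus\mathcal R$, and that the boundary edges of these elements belong to $X$. Then*

$$\begin{aligned}&F_{\mathcal T}(z_{\mathcal T})-F_X(w)+\tfrac12\|L^*(w-z_{\mathcal T})\|_0^2\\&\qquad\lesssim\mu(N^1(\mathcal R))\Big(|||w-v|||_{\mathcal T}+s(v;\mathcal R)^{1/2}\Big)+\sum_{E\in\partial\mathcal R}M_E(v).\end{aligned}$$

*Proof.* Put $r=w-v$, $t_i=c_i(\gamma v)$ and $\bar y_j=\langle\hat y,B_j\rangle/m_j$. Expand $Q$ at $z_{\mathcal T}$ and test (12) with $v-z_{\mathcal T}$. Use (9) and the equality $\Psi(c)=u_ic-g(u_i)$ at $c=c_i(\gamma z_{\mathcal T})$. The left-hand side then equals

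$$-\big[Q'(z_{\mathcal T})r+\langle\hat y,\gamma r\rangle\big]+\big[s_{\mathcal T}(z_{\mathcal T},v)-\tfrac12s_{\mathcal T}(z_{\mathcal T})-\tfrac12s_X(w)\big]+\sum_jm_jA_j,$$

where

$$A_j=\sum_ip_{ji}\big(u_it_i-g(u_i)\big)-\Psi(c_j(\gamma w))+\bar y_j\,c_j(\gamma r).$$

The first bracket is bounded by (14). In the second, an edge outside $\partial\mathcal R$ contributes $-\frac12s_E(z_{\mathcal T}-v)\le0$. An edge in $\partial\mathcal R$ contributes at most $s_E(z_{\mathcal T})^{1/2}s_E(v)^{1/2}$.

If $\xi_j\in E\notin\partial\mathcal R$, then $A_j=u_it_i-g(u_i)-\Psi(t_i)\le0$, where $\xi_i=\xi_j$.

Now let $\xi_j\in E$, where $E$ is a boundary edge of $K\in\mathcal R$. We have $u_it_i-g(u_i)\le\Psi_E(t_i)$ for $i\in\mathcal I(E)$, and $\Psi\ge\Psi_E$. By Lemma 3.3, the function $t\mapsto\Psi_E(t)-\bar y_jt$ has Lipschitz constant $\lesssim\mu(N^1(K))/h_E$. Therefore

$$A_j\le\Big[\sum_ip_{ji}\Psi_E(t_i)-\Psi_E\Big(\sum_ip_{ji}t_i\Big)\Big]+C\,\frac{\mu(N^1(K))}{h_E}\,|c_j(\gamma r)|.$$

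The bracket is at most $|I_E(v)|\,\Psi_E''(I_E(v))$. Also $\sum_{\xi_j\in E}m_j\lesssim h_E$, and (8) and the trace inequality give

$$\sum_{\xi_j\in E}m_j|c_j(\gamma r)|\lesssim\|\gamma r\|_{L^1(E^1)}\lesssim h_E\,|||r|||_{N^1(K)}.$$

Summation over $E$ completes the proof. ∎

We next bound $M_E(v)$ by defects in Jensen's inequality. Section 4 requires a version with two meshes.

Let $\mathcal T\le\mathcal T_1,\mathcal T_2$, and let $X$ refine both $\partial\mathcal T_1$ and $\partial\mathcal T_2$, with subdivision coefficients $p^1_{ji}$ and $p^2_{ji}$. For splines $\varphi_a$ on $\partial\mathcal T_a$, put

$$\Lambda_j(\Phi;\varphi_1,\varphi_2)=\sum_{a=1}^2\sum_ip_{ji}^a\,\Phi(c_i(\varphi_a))-2\,\Phi\Big(c_j\Big(\frac{\varphi_1+\varphi_2}2\Big)\Big).$$

This expression is linear in $\Phi$, zero for affine $\Phi$, and nonnegative for convex $\Phi$.

**Lemma 3.6.** *There is a constant $\kappa>0$ with the following property. Suppose that every element of $\mathcal T$ belongs to $\mathcal T_1$ or $\mathcal T_2$. Let $E$ be a boundary edge of $K\in\mathcal T$, and let the edges of $X$ in $E^2$ have length at most $\kappa h_E$. Then, for $v\in Z_{\mathcal T}$ and $w_a\in Z_{\mathcal T_a}$,*

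$$M_E(v)\lesssim\sum_{\xi_j\in E^2}m_j\Lambda_j(\Psi;\gamma w_1,\gamma w_2)+h_Ed_E\,\delta_K,$$

*where*

$$\delta_K=s(v;N^3(K))^{1/2}+|v-w_1|_{2,N^3(K)}+|||v-w_2|||_{N^3(K)}.$$

Only the seminorm of $v-w_1$ appears, so the two traces may differ locally by an arbitrary constant.

*Proof.* Write $h=h_E$ and $\delta=\delta_K$, and identify the line through $E$ with $\mathbb R$.

*Step 1: reduction to a steep trace.* Let $\ell_2$ be the tangent to $\gamma v$ at a point of $E^2$, chosen to be a corner if $E^2$ contains one. Let $\sigma$ be its slope; in the corner case $\sigma=0$. The definition of $s$ gives $\|\gamma v-\ell_2\|_{L^\infty(E^3)}\lesssim\delta$. Hence

$$|c_i(\gamma v)-\ell_2(\xi_i)|\lesssim\delta\qquad(i\in\mathcal I(E)).$$

Fix a large constant $C_*$. If $h|\sigma|\le C_*\delta$, then $|I_E(v)|\lesssim\delta$ and $M_E(v)\lesssim hd_E\delta$, as required.

Otherwise $E^2$ contains no corner. The nodes $\xi_i$ with $i\in\mathcal I(E)$ have distance $\gtrsim h$ from the ends of $E^1$. For large $C_*$ we thus have $I_E(v)\subset\ell_2(E^1)$, and

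$$M_E(v)\lesssim h^2|\sigma|\;\Psi_E''\big(\ell_2(E^1)\big).\tag{18}$$

*Step 2: passage to affine traces.* By the trace and Poincaré inequalities, there is $\ell_1=\ell_2+\text{const}$ such that

$$\|\gamma w_a-\ell_a\|_{L^1(E^3)}\lesssim h\delta\qquad(a=1,2).$$

Recall that $\Psi-\Psi_E$ is convex. After subtraction of a linear function, $\Psi_E$ has Lipschitz constant at most $d_E$. With (8) and (9) we obtain

$$\sum_{\xi_j\in E^2}m_j\Lambda_j(\Psi_E;\ell_1,\ell_2)\le\sum_{\xi_j\in E^2}m_j\Lambda_j(\Psi;\gamma w_1,\gamma w_2)+Chd_E\delta.\tag{19}$$

Up to an affine function, $\Psi_E=\frac12\int|\cdot-t|\,\Psi_E''(dt)$. By (18), (19) and the nonnegativity of $\Lambda_j$, it remains to prove

$$\sum_{\xi_j\in E^2}m_j\Lambda_j(|\cdot-t|;\ell_1,\ell_2)\gtrsim h^2|\sigma|\qquad\text{for }t\in\ell_2(E^1).\tag{20}$$

*Step 3: a single kink.* Define $x_a$ by $\ell_a(x_a)=t$, so that $x_2\in E^1$. Using the nodes and B-splines of $\partial\mathcal T_a$ on this side, put

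$$V_a=\sum_i|\xi_i-x_a|B_i,\qquad W(x)=V_1(x)+V_2(x)-|2x-x_1-x_2|.$$

Each $V_a$ is $1$-Lipschitz and satisfies $V_a(x)\ge|x-x_a|$. By (8), for $\xi_j\in E^2$,

$$|\sigma|^{-1}\Lambda_j(|\cdot-t|;\ell_1,\ell_2)=c_j(V_1)+c_j(V_2)-|2\xi_j-x_1-x_2|\ge W(\xi_j)-C\kappa h.\tag{21}$$

The point $x_2$ lies in an edge of $\mathcal T$ in $E^1$, and this is also an edge of $\mathcal T_a$ for some $a$. By shape regularity, the five associated nodes of $\partial\mathcal T_a$ have mutual distances $\gtrsim h$.

The five B-splines are bounded by a constant smaller than one. Indeed, up to reflection, their restrictions to the reference edge are $6x^2(1-x)^2$, $4x^3(1-x)+\lambda x^4$ and $\lambda x^4$. Here $\lambda$ is the ratio of an edge length to the sum of that length and a neighboring one, so it is bounded away from one.

At most one of the five nodes is close to $x_a$, and the others carry a fixed fraction of the weight. Thus $V_a(x_2)\ge c_0h$ with a constant $c_0>0$. We take $c_0$ so small that $E^2$ contains the $c_0h$-neighborhood of $E^1$.

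If $|x_1-x_2|\le c_0h/2$, then $W(x_2)\ge c_0h/2$. Otherwise, let $x$ lie at distance $c_0h/4$ from $x_2$ in the direction of $x_1$. Then

$$W(x)\ge|x-x_1|+|x-x_2|-|2x-x_1-x_2|=c_0h/2.$$

Since $W$ is $4$-Lipschitz, in both cases $W\ge c_0h/4$ on an interval of length $c_0h/8$ in $E^2$. The weights $m_j$ of the nodes in this interval sum to at least $c_0h/8-4\kappa h$. For small $\kappa$, (21) gives (20). ∎

### 3.3. Upper and lower bounds

**Lemma 3.7.** *Let $\mathcal T\le\mathcal T'$ and let $X$ refine $\partial\mathcal T'$. Let $\mathcal R\subset\mathcal T$ contain $\mathcal T\setminus\mathcal T'$ and all elements with a boundary edge not in $X$. Then*

$$F_{\mathcal T}(z_{\mathcal T})-F_X(w)\lesssim\eta(N^1(\mathcal R))^2\qquad\forall w\in Z_{\mathcal T'}.$$

*Proof.* Put $e=w-z_{\mathcal T}$. Lemma 2.1 with $\mathcal S=\mathcal T'$ gives $v\in Z_{\mathcal T}$ that equals $w$ outside $\mathcal R$ and satisfies

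$$|||w-v|||_{\mathcal T}+\|v-z_{\mathcal T}\|_2\lesssim\|e\|_2.$$

By (11), $s(v;\mathcal R)^{1/2}\lesssim\mu(\mathcal R)+\|e\|_2$.

Let $E$ be a boundary edge of $K\in\mathcal R$. Adding a constant to a trace does not change the spread of its coefficients. So (8) and the trace and Poincaré inequalities give

$$|I_E(v)|\le|I_E(z_{\mathcal T})|+C|v-z_{\mathcal T}|_{2,N^1(K)}.$$

By Lemma 3.3, it follows that $M_E(v)\le M_E+C\mu(N^1(K))\,|v-z_{\mathcal T}|_{2,N^1(K)}$.

The right-hand side in Lemma 3.5 is therefore $\lesssim\eta(N^1(\mathcal R))^2+\eta(N^1(\mathcal R))\|e\|_2$. Young's inequality and $\|e\|_2\simeq\|L^*e\|_0$ finish the proof. ∎

**Lemma 3.8.** *There is a constant $k_0$ such that, if $\mathcal M\subset\mathcal T$ and the elements of $N^3(\mathcal M)$ are refined to depth $k_0$ in $\mathcal T'\ge\mathcal T$, then*

$$\eta(\mathcal M)^2\lesssim\mathcal G(\mathcal T)-\mathcal G(\mathcal T').$$

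*Proof.* Choose $k_0\ge k_1$ so large that all edges in $\partial N^3(\mathcal M)$ are bisected and $X=\partial\mathcal T'$ is fine enough for Lemma 3.6 at the edges of $\partial\mathcal M$.

Put $\Lambda_j=\Lambda_j(\Psi;\gamma z_{\mathcal T},\gamma z_{\mathcal T})$ with $\mathcal T_1=\mathcal T_2=\mathcal T$. Insert $F_{\mathcal T'}(z_{\mathcal T})$ and use the strong convexity of $F_{\mathcal T'}$ to get

$$2(J_{\mathcal T'}-J_{\mathcal T})\ge\|L^*(z_{\mathcal T'}-z_{\mathcal T})\|_0^2+(s_{\mathcal T}-s_{\mathcal T'})(z_{\mathcal T})+\sum_jm_j\Lambda_j.$$

Bisecting an edge reduces its contribution to $s$ by the factor $1/8$. Together with (13), this shows that $\mathcal G(\mathcal T)-\mathcal G(\mathcal T')$ controls

$$\|z_{\mathcal T'}-z_{\mathcal T}\|_2^2+s(z_{\mathcal T};N^3(\mathcal M))+\operatorname{osc}(N^3(\mathcal M))^2+\sum_jm_j\Lambda_j .$$

By (16), it also controls $\mu(N^1(\mathcal M))^2$. Lemma 3.6 with $v=w_1=w_2=z_{\mathcal T}$ and Lemma 3.3 then bound $\sum_{E\in\partial\mathcal M}M_E$. ∎

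*Proof of Theorem 3.2.* Lemma 3.7 with $\mathcal R=\mathcal T$, $X=\partial\mathcal T'$ and $w=z_{\mathcal T'}$ gives $J_{\mathcal T'}-J_{\mathcal T}\lesssim\eta(\mathcal T)^2$. Refining $\mathcal T'$ uniformly and using Theorem 3.1 proves the upper bound. The lower bound is Lemma 3.8 with $\mathcal M=\mathcal T$, since $\mathcal G(\mathcal T')\ge0$. ∎

## 4. The adaptive loop

**Algorithm 1.** Fix $\theta\in(0,1]$ and an integer $k\ge k_0$. For $\ell=0,1,2,\dots$:

1. **SOLVE** (12) on $\mathcal T_\ell$.
2. **ESTIMATE** by computing all $\eta_K$.
3. **MARK** any nonempty set $\mathcal M_\ell$ of elements with $\eta_K\ge\theta\,\eta_{\max}(\mathcal T_\ell)$.
4. **REFINE** to the coarsest mesh $\mathcal T_{\ell+1}\ge\mathcal T_\ell$ in which the elements of $N^3(\mathcal M_\ell)$ are refined to depth $k$.

Put $n(\mathcal T)=\#\mathcal T-\#\mathcal T_0$.

**Theorem 4.1.** *Under Assumption (A), there is a constant $C_{\rm opt}$, depending only on $\Omega,\mathcal T_0,\epsilon,\alpha,\beta,\tau,\theta,k$, such that for every $\ell$ and every mesh $\mathcal S$,*

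$$\mathcal G(\mathcal S)\le\mathcal G(\mathcal T_\ell)\quad\Longrightarrow\quad n(\mathcal T_\ell)\le C_{\rm opt}\,n(\mathcal S).$$

*In particular, $J_{\mathcal T_\ell}\uparrow J^*$.*

### 4.1. Comparison of two meshes

The following lemma replaces the lower diamond estimate of [15]. It says that the refinements which a better mesh has, and $\mathcal T$ lacks, are worth on average at most $C\eta_{\max}(\mathcal T)^2$ each.

**Lemma 4.2.** *If $\mathcal G(\mathcal S)\le\mathcal G(\mathcal T)$ and $\mathcal C=\mathcal T\wedge\mathcal S$, then*

$$\mathcal G(\mathcal C)-\mathcal G(\mathcal S)\le C_1\,\eta_{\max}(\mathcal T)^2\,(\#\mathcal S-\#\mathcal C).$$

*Proof.* Put

$$\mathcal T'=\mathcal T\vee\mathcal S,\qquad\mathcal R=\mathcal C\setminus\mathcal S=\mathcal T\setminus\mathcal T',\qquad B=\eta_{\max}(\mathcal T)^2\,\#\mathcal R.$$

Since $\#\mathcal R\le\#\mathcal S-\#\mathcal C$, it suffices to prove $\mathcal G(\mathcal C)-\mathcal G(\mathcal S)\lesssim B$. Neighborhoods of $\mathcal R$ are taken in $\mathcal C$.

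*Step 1: the two solutions are close.* Divide every edge of $\partial N^3(\mathcal R)$ into a fixed number of equal parts. We take at least two parts, and enough for Lemma 3.6 to apply at the edges of $\partial\mathcal R$. Let $X$ arise from $\partial\mathcal T'$ by adding these division points. At most $C\#\mathcal R$ boundary edges of $\mathcal T$ fail to belong to $X$.

Lemma 3.7 with $w=(z_{\mathcal T}+z_{\mathcal S})/2$ gives $F_{\mathcal T}(z_{\mathcal T})-F_X(w)\lesssim B$. By the hypothesis and (13),

$$\begin{aligned}&\big[F_{\mathcal T}(z_{\mathcal T})+F_{\mathcal S}(z_{\mathcal S})-2F_X(w)\big]+\big[\operatorname{osc}(\mathcal S)^2-\operatorname{osc}(\mathcal T')^2\big]\\&\qquad\le2\big[F_{\mathcal T}(z_{\mathcal T})-F_X(w)\big]+\operatorname{osc}(\mathcal T)^2-\operatorname{osc}(\mathcal T')^2\lesssim B.\end{aligned}$$

With $\Lambda_j=\Lambda_j(\Psi;\gamma z_{\mathcal T},\gamma z_{\mathcal S})$, the first bracket is at least

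$$\tfrac14\|L^*(z_{\mathcal T}-z_{\mathcal S})\|_0^2+\sum_jm_j\Lambda_j+\tfrac12(s_{\mathcal T}-s_X)(z_{\mathcal T})+\tfrac12(s_{\mathcal S}-s_X)(z_{\mathcal S}).$$

All these terms are nonnegative. The second bracket controls the oscillation on $\mathcal S\setminus\mathcal T'=\mathcal C\setminus\mathcal T$. On $\mathcal C\cap\mathcal T$ we have $\operatorname{osc}_K\le\eta_{\max}(\mathcal T)$. Consequently,

$$\|z_{\mathcal T}-z_{\mathcal S}\|_2^2+\sum_jm_j\Lambda_j+\operatorname{osc}(N^3(\mathcal R))^2\lesssim B.\tag{22}$$

Since $X$ subdivides all edges of $\partial N^3(\mathcal R)$, we also have

$$s(z_{\mathcal T};N^3(\mathcal R)\cap\mathcal T)+s(z_{\mathcal S};N^3(\mathcal R)\cap\mathcal S)\lesssim B.$$

Every element of $\mathcal C$ lies in $\mathcal T$ or $\mathcal S$. So (11) and (22) imply

$$s(\zeta;N^3(\mathcal R))\lesssim B+\|\zeta-z_{\mathcal S}\|_2^2\qquad\forall\zeta\in Z_{\mathcal C}.\tag{23}$$

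*Step 2: the indicators on $\mathcal C$.* From now on $\mu$, $d_E$ and $M_E(\cdot)$ refer to the solution on $\mathcal C$. Put

$$\bar\mu=\mu(N^1(\mathcal R)),\qquad e=z_{\mathcal S}-z_{\mathcal C}.$$

Apply (15) to the pair $\mathcal C\le\mathcal T$ and sum the squares over $N^1(\mathcal R)$. With (22), and (23) for $\zeta=z_{\mathcal C}$, this gives

$$\bar\mu^2\lesssim B+\|e\|_2^2.\tag{24}$$

*Step 3: a competitor on $\mathcal C$.* By Lemma 2.1 and (22), there is $v\in Z_{\mathcal C}$ that equals $z_{\mathcal S}$ outside $\mathcal R$ and satisfies $|||z_{\mathcal S}-v|||_{\mathcal C}^2\lesssim B$. By (23), $s(v;N^3(\mathcal R))\lesssim B$.

Apply Lemma 3.6 on $\mathcal C$ with $(\mathcal T_1,w_1)=(\mathcal T,z_{\mathcal T})$ and $(\mathcal T_2,w_2)=(\mathcal S,z_{\mathcal S})$. The preceding bounds give $\sum_{K\in\mathcal R}\delta_K^2\lesssim B$. By Lemma 3.3 and (22),

$$\sum_{E\in\partial\mathcal R}M_E(v)\lesssim B+\bar\mu\sqrt B.$$

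Now use Lemma 3.5 for $\mathcal C\le\mathcal S$, with the partition $\partial\mathcal S$ and the functions $z_{\mathcal S}$ and $v$. Together with (24), it yields

$$J_{\mathcal S}-J_{\mathcal C}+\tfrac12\|L^*e\|_0^2\lesssim B+\bar\mu\sqrt B\lesssim B+\|e\|_2\sqrt B.$$

Young's inequality gives $J_{\mathcal S}-J_{\mathcal C}\lesssim B$. Finally, $\operatorname{osc}(\mathcal C)^2-\operatorname{osc}(\mathcal S)^2\le\operatorname{osc}(\mathcal R)^2\le B$. ∎

### 4.2. Proof of Theorem 4.1

We compare with meshes that minimize the error plus a price per element, as in cost-complexity pruning of trees [24].

The corner term in the oscillation makes $\eta_{\max}$ positive. Put $\lambda_\ell=2C_1\eta_{\max}(\mathcal T_\ell)^2$, and let $\mathcal S_\ell$ minimize $\mathcal G+\lambda_\ell n$ over all meshes. A minimizer exists because $\mathcal G\ge0$ and only finitely many meshes have a given size. We claim that

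$$\mathcal G(\mathcal T_\ell)\le\mathcal G(\mathcal S_\ell).\tag{25}$$

Suppose not. Monotonicity of $\mathcal G$ then excludes $\mathcal S_\ell\le\mathcal T_\ell$, so $\mathcal T_\ell\wedge\mathcal S_\ell$ has fewer elements than $\mathcal S_\ell$. By Lemma 4.2 it has a strictly smaller value of $\mathcal G+\lambda_\ell n$, a contradiction.

Define

$$\mathcal N(t)=\sup_{\lambda>0}\frac1\lambda\Big(\min_{\mathcal S}\big[\mathcal G(\mathcal S)+\lambda n(\mathcal S)\big]-t\Big).$$

This function is convex and nonincreasing, with values in $[0,\infty]$. For every mesh $\mathcal S$ we have $\mathcal N(\mathcal G(\mathcal S))\le n(\mathcal S)$. Taking $\lambda=\lambda_\ell$ gives, for all $t$,

$$\mathcal N(t)+\frac t{\lambda_\ell}\ge n(\mathcal S_\ell)+\frac{\mathcal G(\mathcal S_\ell)}{\lambda_\ell}\ge\mathcal N(\mathcal G(\mathcal S_\ell))+\frac{\mathcal G(\mathcal S_\ell)}{\lambda_\ell}.$$

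So the convex function $\mathcal N(t)+t/\lambda_\ell$ is minimal at $\mathcal G(\mathcal S_\ell)$, and is nonincreasing to the left of that point. By (25), Lemma 3.8 and the marking rule,

$$\mathcal N(\mathcal G(\mathcal T_{\ell+1}))-\mathcal N(\mathcal G(\mathcal T_\ell))\ge\frac{\mathcal G(\mathcal T_\ell)-\mathcal G(\mathcal T_{\ell+1})}{\lambda_\ell}\gtrsim\theta^2\,\#\mathcal M_\ell.$$

Step 4 of the algorithm can be carried out in $k$ rounds, with at most $C2^k\#\mathcal M_\ell$ elements selected for bisection in total. Summing over the steps and using (7), we obtain

$$n(\mathcal T_\ell)\le C_{\rm opt}\,\mathcal N(\mathcal G(\mathcal T_\ell)).$$

If $\mathcal G(\mathcal S)\le\mathcal G(\mathcal T_\ell)$, then $\mathcal N(\mathcal G(\mathcal T_\ell))\le\mathcal N(\mathcal G(\mathcal S))\le n(\mathcal S)$. This proves the implication.

Finally, $n(\mathcal T_\ell)\to\infty$, while $\inf_{\mathcal S}\mathcal G(\mathcal S)=0$ by Theorem 3.1 and the decay of the oscillation. Hence $\mathcal G(\mathcal T_\ell)\to0$. ∎

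### 4.3. Convergence rates

Theorem 4.1 transfers every attainable rate to the algorithm. Suppose that $\min_{n(\mathcal S)\le m}\mathcal G(\mathcal S)\le A(m+1)^{-r}$ for all integers $m\ge0$. Taking the largest $m<n(\mathcal T_\ell)/C_{\rm opt}$ gives

$$0\le J^*-J_{\mathcal T_\ell}\le A\,C_{\rm opt}^{\,r}\,n(\mathcal T_\ell)^{-r}\qquad(\ell\ge1).\tag{26}$$

The next result shows that the stabilization and the quadrature permit fast convergence in the presence of corner and switching singularities. It has an additional regularity hypothesis, and its constant is not uniform in the data. For comparison, the estimator in [4] is observed to decay at about the rate $1/2$.

**Corollary 4.3.** *Assume (A) with $\tau=1$, $y^d\in C^2(\overline\Omega)$ and $g(u)=\omega u^2/2$, $\omega>0$. Let $d$ be the distance to a finite set $\Sigma\subset\Gamma$ containing the corners. Suppose that $z\in C^4(\overline\Omega\setminus\Sigma)$ and $|D^lz|\le Cd^{1+q-l}$ for $l=2,3,4$ and some $q\in(0,1)$. Then*

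$$J^*-J_{\mathcal T_\ell}=O\big(n(\mathcal T_\ell)^{-2}\big).$$

*Proof.* Here constants may depend on all data. For an integer $m\ge1$, put $d_m=d+m^{-2/q}$ and

$$H=\min\big\{m^{-1/2}d_m^{1-q/4},\ \operatorname{dist}(\cdot,\Gamma)+m^{-1}d_m^{1-q/2}\big\}.$$

This function is $2$-Lipschitz, and satisfies $H\le d_m$ and $\int_\Omega H^{-2}\lesssim m$. Bisect until $h_K\le\min_KH/10$ for all elements. By (7), the resulting mesh $\mathcal S$ has $n(\mathcal S)\lesssim m$.

Within distance $m^{-2/q}$ of each point of $\Sigma$, use a cutoff to replace $z$ by its linear Taylor polynomial. That polynomial vanishes on the adjacent sides. For large $m$ we obtain $z_m\in Z\cap C^4(\overline\Omega)$ that vanishes near the corners and satisfies

$$\|z-z_m\|_2\lesssim m^{-2},\qquad|D^lz_m|\lesssim d_m^{1+q-l}\quad(l=2,3,4).$$

Let $v=\Pi_{\mathcal S}z_m$. Since $0\le\Psi''\le1/\omega$ and $z$ minimizes $F$,

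$$F(v)-F(z)\lesssim\|z-v\|_2^2\lesssim m^{-4}+\int_\Omega H^4d_m^{2q-6}\lesssim m^{-2}.$$

The quadrature and the stabilization contribute

$$F_{\mathcal S}(v)-F(v)\lesssim\int_\Gamma\big(H^2d_m^{2q-2}+H^3d_m^{2q-4}\big)\lesssim m^{-2}.$$

We have $h_K\lesssim m^{-1/2}$ everywhere and $h_K\lesssim m^{-1}$ at $\Gamma$, so also $\operatorname{osc}(\mathcal S)^2\lesssim m^{-2}$. Thus $\mathcal G(\mathcal S)\lesssim m^{-2}$, and (26) applies. ∎

## 5. Conclusions

For box-constrained Dirichlet boundary control on convex polygons, we have given a discretization whose error in the objective functional has a fixed sign and, up to oscillation, is equivalent to a computable quantity. Maximum marking is instance optimal for this error plus oscillation. The constants and the refinement depth are the same for all convex control costs, including zero.

The constants depend on $\epsilon$, and optimality is measured by the number of elements for exactly solved discrete problems. We report no numerical experiments. Robustness in $\epsilon$, inexact solvers, nonconvex domains and three dimensions are not covered.
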